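\documentclass[10pt,a4paper]{amsart}

\usepackage{times}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\fb}{\bar{f}}
\newcommand{\Yb}{\overline{\mathcal{Y}}}

\title[Why do stable neural networks exist?]{Why do stable neural networks
exist for classification problems? -- A short proof by local voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Liu and Hansen proved that every measurable classification function on a
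compact set can be approximated by a shallow neural network that loses
arbitrarily little class stability, errs on a set of arbitrarily small measure,
and is exact at finitely many prescribed stable points. We give a short proof.
The score of a label at $x$ is taken to be the fraction of the ball of radius
$r$ about $x$ that carries this label. For small $r$, any network within $1/4$
of these scores has all three properties. The domain is not split into stable
and unstable parts, and neither Lusin's theorem nor an extension theorem is
used. The same scores give Liu and Hansen's interpolation theorem for stable
sets.
\end{abstract}

\maketitle

\section{Introduction}

The prediction of a trained neural network (NN) can often be changed by a tiny
perturbation of its input \cite{Szegedy}. To ask whether this is unavoidable,
one needs a notion of stability that makes sense for discontinuous functions.
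Z.~N.~D.~Liu and A.~C.~Hansen \cite{LH} proposed the \emph{class stability},
which is the integral of the distance to the decision boundary. Their main
theorem says that a NN can match a classification function in accuracy and in
class stability at once, up to any tolerance.

Accuracy alone is classical \cite{Cybenko,HSW}, and it does not imply
stability. The constant label on $[0,1]$ has class stability $1/4$. If we change
the label on very short intervals about the points $i/n$, the error is as small
as we please, but the class stability falls below $1/n$. An approximation must
therefore make no mistakes at all deep inside a class, and few mistakes
elsewhere, where the classes may be arbitrary measurable sets. In \cite{LH}
these two demands are met by two constructions, which are then glued together.
This suggests the following question:

\begin{quote}
\emph{Is there one explicit continuous function that meets both demands?}
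\end{quote}

There is. Let the points within distance $r$ of $x$ vote on the label of $x$.
The shares of the vote are continuous in $x$, so a NN can approximate them. At
distance more than $r$ from the decision boundary the vote is unanimous, which
gives stability. For small $r$ the true label wins a large majority outside a
set of small measure, which gives accuracy.

\section{Main result}

We prove both approximation theorems of \cite{LH}, which are Theorems 2.1 and
2.4 there. The results are due to Liu and Hansen; our contribution is the proof.
Throughout, $1\le p\le\infty$, $\mu$ is Lebesgue measure on $\R^d$, and the
activation function $\rho:\R\to\R$ is continuous and not a polynomial. The
remaining notation is fixed in Sections \ref{sec:def} and \ref{sec:null}. In
brief, $\fb$ extends $f$ by the extra label $-1$, $q$ counts the labels
including this one, and $p_q$ is the argmax. The distance to the decision
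boundary is $h^p$, its variant that ignores null sets is $\tau^p\ge h^p$, and
their integrals over $\M$ are $\eS^p_\M$ and $\T^p_\M$.

\begin{theorem}[Interpolation on stable sets]\label{thm:interp}
Let $f:\M\to\Y$ be a classification function on an arbitrary set
$\M\subset\R^d$, let $\K\subset\R^d$ be compact, and let $\epsilon>0$. Put
$\M_\epsilon=\{x\in\M : h^p_{\fb}(x)>\epsilon\}$.
\begin{enumerate}
\item Some shallow NN $\psi$ satisfies $p_q(\psi(x))=f(x)$ for all
$x\in\M_\epsilon\cap\K$.
\item If $\rho$ is continuously differentiable at some point and its derivative
there is nonzero, then some NN of width $d+q+2$ does the same.
\end{enumerate}
\end{theorem}

The second theorem is the main one.

\begin{theorem}[Universal stability approximation]\label{thm:main}
Let $\M\subset\R^d$ be compact and let $f:\M\to\Y$ be a measurable
classification function. Let $x_1,\dots,x_k\in\M$ satisfy $\tau^p_{\fb}(x_i)>0$,
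and let $\epsilon_1,\epsilon_2>0$. Then there is a shallow NN $\psi$ such that
every measurable $g:\R^d\to\Yb$ that equals $p_q\circ\psi$ on $\M$ satisfies
\begin{gather}
\eS^p_\M(g)\ \ge\ \T^p_\M(\fb)-\epsilon_1, \label{eq:stab}\\
g(x_i)=f(x_i),\qquad i=1,\dots,k, \label{eq:interp}\\
\mu(\{x\in\M : g(x)\ne f(x)\})<\epsilon_2. \label{eq:acc}
\end{gather}
\end{theorem}

\begin{remark}[Interpretation of Theorem \ref{thm:main}]
In \cite{LH} one symbol is used for both distances. The statement above covers
either reading, because $h^p_{\fb}(x_i)>0$ implies $\tau^p_{\fb}(x_i)>0$, and
\eqref{eq:stab} gives
\[
\T^p_\M(g)\ \ge\ \eS^p_\M(g)\ \ge\ \T^p_\M(\fb)-\epsilon_1\ \ge\
\eS^p_\M(\fb)-\epsilon_1 .
\]
It also covers both ways of reading the network outside $\M$: one may keep its
predictions there, or replace them by $-1$.
\end{remark}

\begin{remark}[Measurability]
Measurability of $f$ is a standing assumption in the proof of
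\cite[Theorem 2.4]{LH}, made at the end of Section 8 there. It is also
necessary. If \eqref{eq:acc} can be achieved for every $\epsilon_2=2^{-n}$, then
$f$ is an almost everywhere limit of Borel functions by the Borel--Cantelli
lemma. Theorem \ref{thm:interp} needs no such assumption.
\end{remark}

\subsection{Gluing vs voting -- What has become simpler?}

The proof in \cite[Section 9]{LH} divides $\M$ according to the size of
$\tau^p_{\fb}$. It establishes three claims about the closure of
$\{\tau^p_{\fb}\ge\xi\}$: that it meets $\{\tau^p_{\fb}=0\}$ in a null set, that
the labels extend continuously to it, and that it contains certain balls. It
then applies Lusin's theorem on the rest of $\{\tau^p_{\fb}=0\}$, joins the two
pieces by Tietze's theorem, turns the resulting scalar function into a vector of
scores, and approximates that vector by a NN. The interpolation theorem has a
separate construction with its own continuity lemma \cite[Section 7]{LH}.

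Here the single formula \eqref{eq:vote} replaces all of these constructions. It
does not see null sets, so they need no separate treatment. The proof of Theorem
\ref{thm:main} consists of Lemma \ref{lem:vote} and Section \ref{sec:main}. It
uses the universal approximation theorem for \emph{continuous} functions, as
\cite{LH} does, together with the inner regularity of $\mu$ and one exchange of
the order of integration. No result of \cite{LH} is used. We do keep two of its
ideas: uniform approximation preserves a clear argmax, and \eqref{eq:stab}
follows by integrating a pointwise bound on the loss of distance.

\subsection{Related work}

\begin{itemize}[leftmargin=12pt]
\item[] \textbf{\emph{Existence of accurate and stable NNs:}}
The closest work is \cite{LH}, and we know of no other earlier proof of Theorem
\ref{thm:main}. G.~Cybenko \cite{Cybenko} approximated decision functions
outside a set of small measure by means of Lusin's theorem; see also K.~Hornik,
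M.~Stinchcombe and H.~White \cite{HSW}. For classes at a positive distance from
each other, Y.-Y.~Yang et al.\ \cite{YangSep} built robust classifiers from
distance functions, and B.~Li et al.\ \cite{Li} bounded the size of the ReLU
networks needed. J.~von Berg et al.\ \cite{vonBerg} studied how many parameters
high class stability requires.

\item[] \textbf{\emph{Smoothing of classifiers:}}
Averaging over balls is classical mollification \cite[Section 8.2]{Folland}.
Applied to a classifier it is known as randomised smoothing, which
M.~Lecuyer et al.\ \cite{Lecuyer} and J.~Cohen, E.~Rosenfeld and J.~Z.~Kolter
\cite{Cohen} used to certify robustness. For uniform noise see G.~Yang et al.\
\cite{YangShapes} and the references there. The device is therefore not new. Our
observation is that, with noise of small bounded support, it proves the theorems
of \cite{LH} directly.
\end{itemize}

\section{Definitions}\label{sec:def}

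We follow the setting of \cite{LH}, and write
$B_r(x)=\{z\in\R^d:\|z-x\|_p<r\}$.

\begin{definition}[Classification function and its extension]
A \emph{classification function} is a map $f$ from a set $\M\subset\R^d$ to a
finite set $\Y$ of positive integers. Put $\Yb=\Y\cup\{-1\}$ and $q=|\Yb|$. The
\emph{extension} $\fb:\R^d\to\Yb$ equals $f$ on $\M$ and $-1$ elsewhere.
\end{definition}

\begin{definition}[Neural network and class prediction]
A \emph{NN} is a map
$\psi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1:\R^d\to\R^q$, where
the $W_l$ are affine and $\rho$ acts on each coordinate. It is \emph{shallow} if
it has one hidden layer, that is, $\psi=W_2\circ\rho\circ W_1$. Its \emph{width}
is the largest dimension of a hidden layer. We index the coordinates of $\R^q$
by $\Yb$, and let $p_q(y)\in\Yb$ be the first index at which $y\in\R^q$ attains
its maximum.
\end{definition}

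\begin{definition}[Distance to the decision boundary]
For $g:\R^d\to\Yb$ and $x\in\R^d$, put
\[
h^p_g(x)=\inf\{\|x-z\|_p : g(z)\ne g(x)\}
=\sup\{s\ge0 : g=g(x)\text{ on }B_s(x)\}.
\]
\end{definition}

\section{Proof of Theorem \ref{thm:interp}}

The following is all that we use about NNs. Part (2) is needed only for the
statements about width $d+q+2$.

\begin{theorem}[Universal approximation]\label{thm:uat}
Let $\rho$ be continuous and not a polynomial, and let $\K\subset\R^d$ be
compact.
\begin{enumerate}
\item The shallow NNs are dense in $C(\K;\R^q)$ for the uniform norm
\textup{(\cite{LLPS}, \cite[Theorem 3.1]{Pinkus}, applied to each coordinate)}.
\item If $\rho$ is continuously differentiable at some point and its derivative
there is nonzero, then so are the NNs of width $d+q+2$ and arbitrary depth
\textup{\cite[Theorem 3.2]{KL}}.
\end{enumerate}
\end{theorem}

For a measurable set $A\subset\R^d$ and $r>0$, the \emph{share of the vote} of
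$A$ at $x$ is
\begin{equation}\label{eq:vote}
v^r_A(x)=\frac{\mu(A\cap B_r(x))}{\mu(B_r(0))}.
\end{equation}

\begin{lemma}[NNs can follow a clear majority]\label{lem:vote}
Let $A_j\subset\R^d$, $j\in\Yb$, be disjoint measurable sets, let $\K$ be
compact, and let $r>0$. There is a shallow NN $\psi$ such that, for all $x\in\K$
and $j\in\Yb$,
\begin{equation}\label{eq:rule}
v^r_{A_j}(x)\ge\tfrac34\quad\Longrightarrow\quad p_q(\psi(x))=j.
\end{equation}
For $\rho$ as in Theorem \ref{thm:uat}(2), there is also such a NN of width
$d+q+2$.
\end{lemma}

\begin{proof}
If $\|x-y\|_p=s$, then $B_r(x)\subset B_{r+s}(y)$, so
$v^r_A(x)-v^r_A(y)\le(1+s/r)^d-1$. By symmetry in $x$ and $y$, each $v^r_A$ is
continuous. Theorem \ref{thm:uat} therefore gives a NN $\psi$ of the required
kind with $|\psi_j-v^r_{A_j}|<1/4$ on $\K$ for all $j$. If $x\in\K$ and
$v^r_{A_j}(x)\ge3/4$, then disjointness gives $v^r_{A_i}(x)\le1/4$ for every
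$i\ne j$. Hence $\psi_j(x)>1/2>\psi_i(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
Apply Lemma \ref{lem:vote} with $r=\epsilon$, taking $A_j$ to be the interior of
$\fb^{-1}(j)$. If $x\in\M_\epsilon\cap\K$, then $B_\epsilon(x)\subset A_{f(x)}$.
So $A_{f(x)}$ has share $1$ at $x$, and $p_q(\psi(x))=f(x)$.
\end{proof}

\section{Stability up to null sets}\label{sec:null}

The second distance in \cite{LH} disregards changes of label on null sets.

\begin{definition}[Measure theoretic distance and class stability]
For measurable $g:\R^d\to\Yb$ and $x\in\R^d$, put
\[
\tau^p_g(x)=\sup\{s\ge0 : g=g(x)\text{ almost everywhere on }B_s(x)\}.
\]
The two \emph{class stabilities} of $g$ on a compact set $\M$ are
\[
\eS^p_\M(g)=\int_\M h^p_g\,d\mu,\qquad \T^p_\M(g)=\int_\M\tau^p_g\,d\mu .
\]
\end{definition}

Equivalently, as in \cite[Section 8]{LH}, $\tau^p_g(x)$ is the infimum of the
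radii of those balls about $x$ that meet $\{g\ne g(x)\}$ in positive measure.
The supremum is attained, since a countable union of null sets is null. Both
integrals are well defined. Indeed, by the triangle inequality, each of $h^p_g$
and $\tau^p_g$ is $1$-Lipschitz or identically infinite on each of the
measurable sets $g^{-1}(j)$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
Put $A_j=\fb^{-1}(j)$. For each $r>0$, take a shallow NN $\psi$ from Lemma
\ref{lem:vote} with $\K=\M$, and let $g$ be as in the theorem. We show that each
conclusion holds for all sufficiently small $r$.

\smallskip
\emph{Stability and interpolation.}
Let $x\in\M$ and $t=\tau^p_{\fb}(x)$, so that $\fb=f(x)\ne-1$ almost everywhere
on $B_t(x)$. The open set $B_t(x)\setminus\M$ is then null, hence empty. Suppose
that $t>r$. Every $z\in B_{t-r}(x)$ lies in $\M$ and has $B_r(z)\subset B_t(x)$,
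so $A_{f(x)}$ has share $1$ at $z$. By \eqref{eq:rule},
\[
g=f(x)\quad\text{on } B_{t-r}(x).
\]
This gives \eqref{eq:interp} once $r<\tau^p_{\fb}(x_i)$ for all $i$. It also
gives $h^p_g(x)\ge\tau^p_{\fb}(x)-r$, which is trivially true when $t\le r$ as
well. Integrating over $\M$ yields \eqref{eq:stab} once
$r\mu(\M)\le\epsilon_1$.

\smallskip
\emph{Accuracy.}
By inner regularity, choose compact sets $C_j\subset A_j$, $j\in\Y$, independent
of $r$, with $\mu(\M\setminus\bigcup_j C_j)<\epsilon_2$. It suffices to show,
for each $j\in\Y$, that the measure of $E_r=\{x\in C_j: g(x)\ne j\}$ tends to
$0$ with $r$. Consider the collar
\[
D_r=(C_j+B_r(0))\setminus C_j .
\]
If $x\in E_r$, then by \eqref{eq:rule} more than a quarter of $B_r(x)$ lies
outside $A_j$, and hence in $D_r$. Thus $v^r_{D_r}>1/4$ on $E_r$. Exchanging the
order of integration, we get
\[
\tfrac14\,\mu(E_r)\ \le\ \int_{\R^d}v^r_{D_r}(x)\,dx
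\ =\ \int_{D_r}\frac{\mu(B_r(y))}{\mu(B_r(0))}\,dy\ =\ \mu(D_r).
\]
As $C_j$ is compact, the sets $D_r$ are bounded and decrease to the empty set as
$r\downarrow0$. So $\mu(D_r)\to0$, and \eqref{eq:acc} holds for all small $r$.
\end{proof}

\end{document}
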